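\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Balanced Cascaded CDC within $\eps$ of the Optimal Load Takes $K^{\Theta(\log(1/\eps))}$ Files for Almost Every Ratio $r/s$ when $1\ll r\le K^{1-\delta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), $K$ nodes evaluate $Q$ functions of $N$ files. Every file is stored at $r$ nodes and every function is assigned to $s$ nodes. Many constructions seek an asymptotically optimal communication load with small $N$ and $Q$, and most of them need a special relation between $r$ and $s$. We determine how $N$ and $Q$ trade off against the load, up to constants in the exponent. We consider balanced schemes, in which the placement and the assignment are $1$-designs, and we let $K,r\to\infty$ with $r\le K^{1-\delta}$ for a fixed $\delta>0$ and $r/s\to\rho\in(0,\infty)$. Asymptotically optimal schemes of polynomial size then exist if and only if $\rho$ is rational. For almost every $\rho$, including every irrational algebraic number, $K^{\Theta(\log(1/\eps))}$ files and functions are necessary and sufficient to come within $\eps$ of the optimal load. The construction uses cyclic $1$-designs whose blocks are made from logarithmically many arcs of unequal lengths. The converse holds for arbitrary, possibly nonlinear, shuffles.
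\end{abstract}

\section{Introduction}
A {\tt MapReduce} job \cite{dean} processes its input files on separate nodes and then combines the partial results. Moving these results between the nodes is often the slowest part of the job. Li, Maddah-Ali, Yu, and Avestimehr showed in \cite{li} that the traffic can be reduced by storing each file several times and multicasting coded signals. Their method is called \emph{coded distributed computing} (CDC).

\subsection{Coded Distributed Computing Scheme}
A $(K,N,Q,r,s)$ CDC scheme runs in three phases. In the {\tt Map} phase, each of the $N$ files is turned into $Q$ intermediate values (IVs), one per output function, by the $r$ nodes that store it. In the {\tt Shuffle} phase, the $K$ nodes broadcast signals formed from their IVs. In the {\tt Reduce} phase, each function is evaluated by $s$ nodes, all of which must have recovered its $N$ IVs. The scheme is \emph{cascaded} if $s>1$. Its \emph{communication load} $L$ is the number of broadcast bits divided by the total size of the IVs.

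A low load is of little use if the job must be cut into too many pieces, as Konstantinidis and Ramamoorthy discuss in \cite{kon}. This paper asks how large $N$ and $Q$ have to be for the load to be close to optimal.

\subsection{Known Results on Cascaded Coded Distributed Computing Schemes}
The scheme in \cite{li} has $N=\binom Kr$ and $Q=\binom Ks$. Its load $L_{\rm Li}$ is the usual benchmark, and a family of schemes is called \emph{asymptotically optimal} if $L/L_{\rm Li}\to1$. Woolsey, Chen, and Ji in \cite{woolsey} used a hypercube to lower $N$ and $Q$ to $(K/r)^r$ when $r=s$. Jiang and Qu in \cite{jiangqu} obtained $Q\le K$ from placement delivery arrays, at the cost of a higher load.

Combinatorial designs have led to much smaller schemes. Jiang, Wang, and Zhou in \cite{jiang} reached $N=Q=K$ with symmetric designs, for $r=s$ and for $r+s=K$. Cheng, Wu, Li, and Wu in \cite{chengwu} used $t$-designs and group divisible designs for $r=s$, and gave a variant with $r\ne s$. Cheng, Luo, Cao, Ezerman, and Ling used symmetric designs and almost difference sets in \cite{sharper}. In \cite{source}, which is our starting point, the same authors took the cyclic shifts of one interval as a $1$-design and combined it with a Vandermonde shuffle. This gives $N=Q=K$ and $L=1-r/K$ for $r=s\ge 2K/3$.

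The construction closest to ours is that of Zhang, Wu, Cheng, and Wu in \cite{zhang}. They divide the nodes into groups of size $s$ and store each file on several whole groups and one further node. This requires $s\mid K$ and $s\mid r-1$. In the other direction, Wang, Cheng, Yan, and Tang in \cite{dpda} proved lower bounds on the size of exactly optimal array-based schemes for device-to-device caching, which corresponds to $s=1$, when $r\in\{1,2,K-2,K-1\}$.

Table \ref{tab:known} summarizes the constructions. They leave open how small a near-optimal scheme can be for a general ratio $r/s$.

\begin{table}[ht]
\caption{Cascaded CDC schemes and their sizes}
\label{tab:known}
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{c|l|c|c|l}
\toprule
Ref. & Conditions & Files $N$ & Functions $Q$ & Load $L$\\
\midrule
\cite{li} & none & $\binom Kr$ & $\binom Ks$ & $L_{\rm Li}$\\
\cite{woolsey} & $r=s$, $r\mid K$ & $(K/r)^r$ & $(K/r)^r$ & $\frac12-\frac12(\frac rK)^r+\frac{(1-r/K)^r}{4r-2}$\\
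\cite{jiang} & $r=s$, symmetric design & $K$ & $K$ & $\frac{r(K-r)}{(r-1)K}$\\
\cite{chengwu} & $r=s$, $t$-design on $N$ points & $N$ & $N$ & $\frac{N-1}{2N}$\\
\cite{source} & $r=s\ge 2K/3$ & $K$ & $K$ & $\frac{K-r}{K}$\\
\cite{zhang} & $s\mid K$, $s\mid r-1$ & $(r+s-1)\binom{K/s}{(r-1)/s+1}$ & $K/s$ & $\frac{s(K-r+1)}{K(r+s-1)}$\\
\midrule
New & $r-1=\Theta(s)$, $0<\eps\le\frac12$ & $K^{O(\log(1/\eps))}$ & $K^{O(\log(1/\eps))}$ & $\le\frac{s}{r+s-1}+\eps+O(\frac sK\log\frac1\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
We study \emph{balanced} schemes, whose placement and assignment are both $1$-designs. Let $K,r\to\infty$ with $r\le K^{1-\delta}$ for a fixed $\delta>0$, and let $r/s\to\rho\in(0,\infty)$. The optimal load then tends to $1/(1+\rho)$. In this setting we prove the following.
\begin{itemize}
\item For \emph{every} $\rho$, one can come within $\eps$ of the optimal load with $K^{O(\log(1/\eps))}$ files and functions. No divisibility conditions are needed.
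\item For \emph{almost every} $\rho$, including all irrational algebraic numbers, this exponent is best possible up to a constant factor. The lower bound applies to $N$ and to $Q$ separately, and it puts no restriction on the shuffle.
\item Asymptotically optimal schemes with polynomial $N$ and $Q$ exist \emph{if and only if $\rho$ is rational}. More generally, for every $\rho$ we bound the least excess load at size $K^\beta$ from both sides in terms of the rational approximations of $\rho$.
\end{itemize}

Section \ref{sec:prelims} fixes the model and the combinatorial structures. Section \ref{sec:main} states the main theorem and derives it from a construction and a converse. Section \ref{sec:compare} compares the results with earlier schemes, and Section \ref{sec:conclude} concludes. The construction is proved in Appendix A and the converse in Appendix B.

\section{Preliminaries}\label{sec:prelims}
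We write $[b]=\{1,\ldots,b\}$. The distance from a real number $x$ to the nearest integer is $\|x\|$. For a measure or a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its masses or coefficients. For $\rho>0$, $t\ge1$, and $0\le\eps\le1$, let
\[
\Delta_\rho(t)=\min_{b\in\mathbb Z,\ 1\le b\le t}\|b\rho\|\qquad\mbox{and}\qquad\psi(\eps)=\eps\ln\frac e\eps,\quad\psi(0)=0.
\]
The function $\psi$ is continuous and increasing, and $\eps\le\psi(\eps)\le2\sqrt\eps$.

\subsection{Cascaded Coded Distributed Computing System}
We use the model of \cite{li}, with node set $\mathcal K=\mathbb Z_K$. The IV of function $q\in[Q]$ on file $n\in[N]$ is $v_{q,n}\in\mathbb F_{2^T}$. The IVs are independent and uniformly distributed.
\begin{itemize}
\item {\tt Map} {\bf Phase}. File $n$ is stored on an $r$-set $\mathcal D_n\subseteq\mathcal K$. Each node in $\mathcal D_n$ computes $v_{q,n}$ for all $q$.
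\item {\tt Shuffle} {\bf Phase}. Node $k$ broadcasts a signal $X_k$ of $\ell_k$ bits, which is an arbitrary function of its IVs.
\item {\tt Reduce} {\bf Phase}. Function $q$ is assigned to an $s$-set $\mathcal A_q\subseteq\mathcal K$. Each node in $\mathcal A_q$ must recover $v_{q,1},\ldots,v_{q,N}$ from $X=(X_k)_{k\in\mathcal K}$ and its own IVs.
\end{itemize}
The communication load is $L=\sum_k\ell_k/(QNT)$. The scheme is \emph{balanced} if every node stores $rN/K$ files and is assigned $sQ/K$ functions. Our converse holds for every $T$. Our constructions work for every $T\ge\log_2(NQ)$.

\begin{lem}[\cite{li}]\label{lem:li}
For $r,s\in[K]$, there is a balanced scheme with $N=\binom Kr$, $Q=\binom Ks$, and load
\[
L_{\rm Li}=\sum_{\ell=\max\{r+1,s\}}^{\min\{r+s,K\}}\frac{\binom{K-r}{K-\ell}\binom r{\ell-s}}{\binom Ks}\,\frac{\ell-r}{\ell-1}.
\]
\end{lem}

For $r\ge2$, this sum is the mean of $x/(x+r-1)$, where $x\le s$ is hypergeometric with mean $s(1-r/K)$. Hence $L_{\rm Li}$ lies between $\frac{s(1-r/K)}{r+s-1}$ and $\frac s{r+s-1}$. Moreover, every balanced scheme satisfies
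\begin{equation}\label{eq:basic}
L\ge\frac s{r+s}\Big(1-\frac rK\Big).
\end{equation}
This follows from the converse method of \cite{li}, and a proof is included in Appendix B. Thus, if $r\to\infty$, $r=o(K)$, and $r/s\to\rho$, then both $L_{\rm Li}$ and the least load of a balanced scheme tend to
\[
\theta=\frac1{1+\rho}.
\]
In this regime, asymptotic optimality means that $L\to\theta$.

\subsection{Structures from Combinatorial Designs}
\begin{defn}
A $1$-design on $\mathcal K$ is a list of subsets of equal size, called blocks, such that all points of $\mathcal K$ lie in the same number of blocks. Repeated blocks are allowed.
\end{defn}

A scheme is balanced exactly when $(\mathcal D_n)$ and $(\mathcal A_q)$ are $1$-designs. The $K$ cyclic shifts of a subset of $\mathbb Z_K$ form a $1$-design, and so does a concatenation of such lists with a common block size. The \emph{arc} of length $w$ starting at $y$ is $\{y,y+1,\ldots,y+w-1\}\subseteq\mathbb Z_K$. Each block in \cite{source} is a single arc. Ours are made from several arcs, and the next definition records how many arcs of each length are used.

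\begin{defn}\label{def:template}
Let $a,b$ be positive integers. An $(a,b)$-template consists of positive integers $w_1,\ldots,w_p$ and two nonempty lists $\mathfrak M,\mathfrak N$ of vectors in $\mathbb Z_{\ge0}^p$, with repetitions allowed, such that
\[
\sum_i\mu_iw_i=b\ \mbox{ for all }\mu\in\mathfrak M\qquad\mbox{and}\qquad\sum_i\nu_iw_i=a\ \mbox{ for all }\nu\in\mathfrak N.
\]
Its degree is the largest coordinate sum of a listed vector, and its size is $\max\{|\mathfrak M|,|\mathfrak N|\}$. Let $\mu$ and $\nu$ be independent uniform entries of $\mathfrak M$ and $\mathfrak N$, and let $\mathbf c=\mu+\nu$. The imbalance of the template is
\[
\eta=\E\sum_{i=1}^p\Big|\,\E[\mu_i\mid\mathbf c]-\frac b{a+b}\,c_i\Big|.
\]
\end{defn}

The \emph{uniform} template has $p=1$, $w_1=1$, and the single vectors $\mu=(b)$ and $\nu=(a)$. Its size is $1$, its imbalance is $0$, and its degree is $\max\{a,b\}$.

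\section{Main Result}\label{sec:main}
Fix $\rho\in(0,\infty)$, $\delta\in(0,1)$, and a sequence of parameters $(K,r,s)$ with
\begin{equation}\label{eq:regime}
K\to\infty,\qquad r\to\infty,\qquad r\le K^{1-\delta},\qquad r/s\to\rho.
\end{equation}
For $\beta\ge1$, let $L^*(\beta)$ be the infimum of the loads of balanced schemes with $N,Q\le K^\beta$ and arbitrary $T$. Let $\underline\Gamma(\beta)$ and $\overline\Gamma(\beta)$ be the lower and upper limits of the excess load $L^*(\beta)-\theta$ along the sequence.

\begin{thm}\label{thm:main}
Assume \eqref{eq:regime}. There are constants $c,C>0$, depending only on $\rho$ and $\delta$, such that
\begin{equation}\label{eq:tradeoff}
e^{-C\beta}\,\Delta_\rho(C\beta)^2\ \le\ \underline\Gamma(\beta)\ \le\ \overline\Gamma(\beta)\ \le\ e^{-c\beta}\,\Delta_\rho(c\beta)^{1/2}\qquad\mbox{for all }\beta\ge C,
\end{equation}
and such that the following statements hold.
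\begin{enumerate}
\item Asymptotically optimal balanced schemes with $N,Q\le K^{O(1)}$ exist if and only if $\rho$ is rational.
\item Suppose that $\|b\rho\|\ge e^{-O(b)}$ for the positive integers $b$, and let $\eps>0$ be small enough. There are balanced schemes with $\limsup L\le\theta+\eps$ and $N,Q\le K^{C\ln(1/\eps)}$. Every sequence of balanced schemes with $\limsup L\le\theta+\eps$ has $\min\{N,Q\}\ge K^{c\ln(1/\eps)}$ for all large $K$.
\end{enumerate}
\end{thm}

The hypothesis in the second statement holds for every irrational number that is not a Liouville number. In particular, it holds for almost all real numbers and for all irrational algebraic numbers.

Theorem \ref{thm:main} rests on three results, whose proofs are in the appendices. The first is the construction. It is not asymptotic.

\begin{thm}\label{thm:construction}
For every $\Lambda\ge1$, there is a constant $C_1$ with the following property. Let $r,s\in[K]$ satisfy $1/\Lambda\le(r-1)/s\le\Lambda$, and let $0<\eps\le1/2$. Then there is a balanced scheme with a linear shuffle such that
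\[
N,Q\le K^{C_1\ln(1/\eps)}\qquad\mbox{and}\qquad L\le\frac s{r+s-1}+\eps+\frac{C_1s}K\ln\frac1\eps.
\]
\end{thm}

The second covers ratios that are equal or very close to a fraction with a small denominator.

\begin{lem}\label{lem:rational}
Assume \eqref{eq:regime}, and let $a,b$ be positive integers. For large $K$, there are balanced schemes with $N,Q\le K^{\max\{a,b\}+2}$ whose loads satisfy $\limsup L\le\theta+(1+2/\rho)\,|\rho-a/b|$.
\end{lem}

The third is the converse. It needs less than \eqref{eq:regime}.

\begin{thm}\label{thm:converse}
Consider balanced schemes with $K\to\infty$, $r=o(K)$, and $r/s\to\rho\in(0,\infty)$. Suppose that $\liminf L\le\theta+\eps$, where $0\le\eps\le1$. Let $t$ be a positive integer.
\begin{enumerate}
\item If $Q=o\big((K/r)^{t+1}\big)$, then $\psi(\eps)\ge e^{-81(1+\rho)t}\,\Delta_\rho(t)$.
\item If $N=o\big((K/r)^{t+1}\big)$, then $\psi(\eps)\ge e^{-81(1+1/\rho)t}\,\Delta_{1/\rho}(t)$.
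\end{enumerate}
This remains true if the whole of $X$ is produced by one sender that knows all the IVs.
\end{thm}

The next example shows how the construction works.

\begin{example}
Let $r=6$ and $s=4$, and let $K$ be large. We use a $(5,4)$-template with $(w_1,w_2)=(1,2)$. The list $\mathfrak M$ contains $(4,0)$, $(2,1)$, $(0,2)$ with multiplicities $1,4,2$. The list $\mathfrak N$ contains $(5,0)$, $(3,1)$, $(1,2)$ with multiplicities $1,5,5$. These numbers count the tilings of a $4$-cycle and of a $5$-cycle by tiles of lengths $1$ and $2$.

A function with vector $\mu$ is assigned to $\mu_1$ arcs of length $1$ and $\mu_2$ arcs of length $2$, and all starting points are used equally often. Files are placed in the same way, with one further node called the leader. We ignore overlapping arcs, which are rare. Two IVs are in the same class if their files have the same leader and they involve the same arcs in total. A node on an arc of length $w_i$ lacks a fraction $\E[\mu_i\mid\mathbf c]/c_i$ of its class. Table \ref{tab:example} lists these fractions.

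\begin{table}[ht]
\caption{Fraction of a class that a node cannot compute locally}
\label{tab:example}
\centering
\begin{tabular}{c|ccccc}
\toprule
$\mathbf c=\mu+\nu$ & $(9,0)$ & $(7,1)$ & $(5,2)$ & $(3,3)$ & $(1,4)$\\
\midrule
Number of pairs $(\mu,\nu)$ & $1$ & $9$ & $27$ & $30$ & $10$\\
Arc of length $1$ & $4/9$ & $4/9$ & $4/9$ & $4/9$ & $0$\\
Arc of length $2$ & -- & $4/9$ & $4/9$ & $4/9$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

The leader knows the whole class and sends just enough Vandermonde combinations for every such node to decode. The load tends to $(67\cdot\frac49+10\cdot\frac12)/77\approx0.452$, whereas $L_{\rm Li}\to4/9\approx0.444$. In Appendix A, the tiles are so long that each block needs only logarithmically many arcs, and the fractions are still almost equal.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\beta\ge1$ and $t=\lfloor\beta/\delta\rfloor$. Since $K/r\ge K^\delta$, we have $K^\beta=o((K/r)^{t+1})$. Apply Theorem \ref{thm:converse} with $\eps=\underline\Gamma(\beta)\in[0,1]$ to schemes whose loads are within $1/K$ of $L^*(\beta)$. This gives $2\,\underline\Gamma(\beta)^{1/2}\ge e^{-81(1+\rho)t}\Delta_\rho(t)$, and the lower bound in \eqref{eq:tradeoff} follows.

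Let $\beta$ be large. Theorem \ref{thm:construction} with $\Lambda=2\max\{\rho,1/\rho\}$ and $\eps=e^{-\beta/C_1}$ gives $\overline\Gamma(\beta)\le e^{-\beta/C_1}$. Next, let $0<c\le\min\{\theta/2,1/(4C_1)\}$, and choose integers $a$ and $1\le b\le c\beta$ with $|b\rho-a|=\Delta_\rho(c\beta)$. Dirichlet's approximation theorem gives $\Delta_\rho(c\beta)<\rho$ for large $\beta$, so $a\ge1$. Also $\max\{a,b\}+2\le\beta$. By Lemma \ref{lem:rational}, $\overline\Gamma(\beta)\le(1+2/\rho)\Delta_\rho(c\beta)$. The geometric mean of the two estimates yields the upper bound in \eqref{eq:tradeoff}.

If $\rho=a/b$, then Lemma \ref{lem:rational} gives asymptotically optimal schemes of polynomial size. If $\rho$ is irrational, then $\underline\Gamma(\beta)>0$ for all $\beta$. This proves the first statement.

The existence claim in the second statement follows from Theorem \ref{thm:construction}. Since $|a/\rho-b|=|a-b\rho|/\rho$, the hypothesis implies that both $\Delta_\rho(t)$ and $\Delta_{1/\rho}(t)$ are at least $e^{-O(t)}$. Suppose that $N\le K^\beta$ or $Q\le K^\beta$ along a subsequence, with $\beta\ge1$. Then Theorem \ref{thm:converse} gives $2\sqrt\eps\ge e^{-O(\beta)}$. This fails for $\beta=c\ln(1/\eps)$ if $c$ and then $\eps$ are chosen small enough.
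\end{proof}

\section{Comparative Performance}\label{sec:compare}
Under \eqref{eq:regime}, the scheme in \cite{li} has $K^{\Theta(r)}$ files and functions, and so does the scheme in \cite{woolsey}. For a fixed $\eps$, the exponent in Theorem \ref{thm:construction} does not grow with $r$. If $\eps$ tends to $0$ slowly, we obtain asymptotically optimal schemes whose exponent grows as slowly as we wish. By Theorem \ref{thm:main}, the exponent cannot stay bounded when $\rho$ is irrational.

A standard way to reduce the size is to treat equal groups of nodes as single nodes, as in \cite{shanmugam} and \cite{zhang}. Lemma \ref{lem:rational} is a cyclic version of this idea, and the placement in \cite{zhang} corresponds to $b=1$. When $\rho$ is a quadratic irrational, we have $|\rho-a/b|=\Omega(b^{-2})$. Hence the lemma guarantees an excess load of $\eps$ only with an exponent $\Omega(\eps^{-1/2})$. Arcs of unequal lengths reduce the exponent to $O(\log(1/\eps))$, and no coding method can reduce its order further.

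\begin{remark}
Assume \eqref{eq:regime} with $\rho=a/b$ in lowest terms. Every asymptotically optimal sequence of balanced schemes has
\[
N=\Omega\big((K/r)^a\big)\qquad\mbox{and}\qquad Q=\Omega\big((K/r)^b\big).
\]
For $b=1$, the second bound follows from $sQ\ge K$. For $b\ge2$, it follows from Theorem \ref{thm:converse} with $\eps=0$ and $t=b-1$, since $\Delta_\rho(b-1)>0$. The first bound is proved in the same way.
\end{remark}

\begin{remark}
The schemes in \cite{jiang,sharper,source} have $N=Q=K$. If \eqref{eq:regime} holds and $r=o(\sqrt K)$, then $K=o((K/r)^2)$. Theorem \ref{thm:converse} with $t=1$ shows that a balanced scheme of this size can be asymptotically optimal only if both $\rho$ and $1/\rho$ are integers. In this range, therefore, $r/s\to1$ is forced.
\end{remark}

\section{Concluding Remarks}\label{sec:conclude}
For balanced schemes in the regime \eqref{eq:regime}, the size needed for a near-optimal load is governed by the arithmetic of $\rho$. Rational ratios allow asymptotic optimality at polynomial size. For almost all ratios, the least excess load at size $K^\beta$ is $e^{-\Theta(\beta)}$, and cyclic $1$-designs with a Vandermonde shuffle attain this order.

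Our constants are large, and we claim no practical gain for small networks. The best constant in the exponent remains open. The tradeoff proved here does not cover ratios that tend to $0$ or $\infty$, or the range of \cite{source}, where $r$ is proportional to $K$.

\section*{Appendix A}
\centerline{Proofs of Theorem \ref{thm:construction} and Lemma \ref{lem:rational}}
\medskip

We first turn a template into a scheme. We then construct templates of logarithmic degree and small imbalance.

\begin{lem}\label{lem:scheme}
Suppose that an $(a,b)$-template has degree at most $d$, size $Z$, and imbalance $\eta$. Let $r,s\in[K]$, and let $u$ be a positive integer with $au+1\le r$ and $s\le bu$. Then there is a balanced scheme with
\[
N\le ZK^{d+1},\qquad Q\le ZK^d,\qquad L\le\frac b{a+b}+\eta+\frac{dbu}K.
\]
Each file has a distinguished node that stores it, called its leader. A node's signal involves only files that it leads.
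\end{lem}

\begin{proof}
A function is indexed by an entry $\mu$ of $\mathfrak M$ and a vector $\mathbf y\in\mathbb Z_K^d$. It has $\mu_i$ arcs of type $i$ and length $uw_i$, for each $i\in[p]$. We list these arcs in order of type and let them start at $y_1,y_2,\ldots$, ignoring any unused coordinates. A file is indexed by an entry $\nu$ of $\mathfrak N$, a vector in $\mathbb Z_K^d$ that determines its arcs in the same way, and a leader in $\mathbb Z_K$.

Call a function \emph{short} if its arcs cover fewer than $s$ nodes. Two arcs of a short function must meet. Arcs of lengths $\ell$ and $\ell'$ with independent uniform starting points meet with probability at most $(\ell+\ell')/K$. Summing over pairs shows that at most a fraction $dbu/K$ of the functions are short.

The group $\mathbb Z_K$ acts freely on both index sets by translating all coordinates and the leader. For one file in each orbit, let $\mathcal D_n$ be an $r$-set containing its leader and its arcs. For one function in each orbit, let $\mathcal A_q$ be an $s$-subset of the union of its arcs, or any $s$-set if the function is short. Extend these choices by translation. Both lists are then $1$-designs.

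In the {\tt Shuffle} phase, the leaders send the IVs of short functions uncoded. This costs at most $dbu/K$. Next, regard an arc as a pair consisting of a type and a starting point. Label $v_{q,n}$ by the leader of $n$ and the multiset of all arcs of $q$ and $n$. A \emph{class} $\mathcal C$ is the set of IVs with a given label. For each arc in the label, count the IVs of $\mathcal C$ whose file does not have that arc. Let $m_{\mathcal C}$ be the largest of these counts. The leader knows all of $\mathcal C$ and broadcasts
\[
\sum_{v_{q,n}\in\mathcal C}\lambda_{q,n}^{\,j}\,v_{q,n},\qquad j=0,1,\ldots,m_{\mathcal C}-1,
\]
where the $\lambda_{q,n}\in\mathbb F_{2^T}$ are distinct.

Suppose that $v_{q,n}\in\mathcal C$, that $q$ is not short, and that $k\in\mathcal A_q$. Then $k$ lies on an arc in the label and stores every file having that arc. At most $m_{\mathcal C}$ IVs of $\mathcal C$ are unknown to $k$, so it recovers them from a Vandermonde system.

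To bound the load, choose $(q,n)$ uniformly, with vectors $\mu,\nu$ and $\mathbf c=\mu+\nu$. The starting points and the leader are independent and uniform. Hence the law of the label given $(\mu,\nu)$ depends only on $\mathbf c$. The label also determines $\mathbf c$. Therefore the law of $\mu$ given the label is its law given $\mathbf c$. Given $\mu$ and the label, the type-$i$ arcs of $q$ are a uniformly chosen $\mu_i$ of the $c_i$ type-$i$ arcs in the label, counted with multiplicity. The file lacks a given arc only if all copies of it belong to $q$, which has probability at most $\mu_i/c_i$. Thus
\[
\frac{m_{\mathcal C}}{|\mathcal C|}\le\max_{i:\,c_i\ge1}\frac{\E[\mu_i\mid\mathbf c]}{c_i}\le\frac b{a+b}+\sum_i\Big|\,\E[\mu_i\mid\mathbf c]-\frac b{a+b}\,c_i\Big|.
\]
Averaging over $(q,n)$ shows that the coded signals cost at most $b/(a+b)+\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rational}]
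Let $u=\lceil s/b\rceil$ and $r'=\max\{r,au+1\}$. Then $r'\le K$ for large $K$. Apply Lemma \ref{lem:scheme} to the uniform template, with $r'$ in place of $r$. The load is at most
\[
\frac b{a+b}+o(1)\le\theta+\Big|\rho-\frac ab\Big|+o(1).
\]
If $r'=r$, we are done. Otherwise, let $f=\lfloor(r'-1)/(r'-r)\rfloor\in[K]$. Replace each file by $f$ files with the same placement, and run $f$ copies of the shuffle. In each $\mathcal D_n$, choose $f$ disjoint sets of $r'-r$ nodes, none containing the leader, consistently under translation. Delete the $j$th new file from the nodes of the $j$th set. The resulting placement is a $1$-design with block size $r$.

For each function and each original file, the leader also broadcasts the sum of the $f$ corresponding IVs. A node has lost at most one of the $f$ files, so it recovers its lost IVs and then decodes as before. The extra load is
\[
\frac1f\le\frac{2(r'-r)}{r'-1}\le2\max\Big\{0,1-\frac{\rho b}a\Big\}+o(1)\le\frac2\rho\Big|\rho-\frac ab\Big|+o(1).\qedhere
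\]
\end{proof}

We choose the tile lengths at random, by the usual argument for small-bias sets (compare \cite{alon}).

\begin{lem}\label{lem:lengths}
There are absolute constants $c_0,C_0>0$ with the following property. For every integer $M\ge1$, there are integers $w_1,\ldots,w_p$ between $M$ and $2M$, with $p\le C_0\ln(2M)$, such that
\begin{equation}\label{eq:bias}
\frac1p\sum_{i=1}^p\cos(\phi w_i)\le1-c_0\qquad\mbox{whenever }\ \frac1{8M}\le|\phi|\le\pi.
\end{equation}
\end{lem}

\begin{proof}
Let $w,w'$ be independent and uniform on $\{M,\ldots,2M\}$. Then
\[
|\E e^{\ii\phi w}|=\Big|\frac{\sin((M+1)\phi/2)}{(M+1)\sin(\phi/2)}\Big|.
\]
This is decreasing for $0\le\phi\le2\pi/(M+1)$, and it is at most $1/2$ from there up to $\pi$. At $\phi=1/(8M)$, its square is $\E\cos(\phi(w-w'))\le1-\phi^2\E(w-w')^2/3\le1-1/1152$. Hence $\E\cos(\phi w)\le1-2c_0$ on the stated range, with $c_0=1/5000$.

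Take $p$ independent copies of $w$. By Hoeffding's inequality, the left side of \eqref{eq:bias} exceeds $1-3c_0/2$ at a given $\phi$ with probability at most $e^{-pc_0^2/8}$. It is $2M$-Lipschitz in $\phi$, so it suffices to control a grid of spacing $c_0/(4M)$. The grid has $O(M)$ points, and a union bound completes the proof.
\end{proof}

With these lengths and variables $\mathbf x=(x_1,\ldots,x_p)$, define
\[
g(z)=\frac1p\sum_{i=1}^px_iz^{w_i},\qquad
F_\ell(\mathbf x)=[z^\ell]\,\frac{zg'(z)}{1-g(z)},\qquad
U_{i,\ell}(\mathbf x)=[z^\ell]\,\frac{x_iz^{w_i}}{p\,(1-g(z))},
\]
where $[z^\ell]$ extracts a power series coefficient. The polynomial $F_\ell$ is the classical weighted count of the tilings of an $\ell$-cycle. Each of its monomials $\mathbf x^\mu$ satisfies $\sum_i\mu_iw_i=\ell$, and its coefficient is a positive integer divided by $p^{\sum_i\mu_i}$. Since $F_\ell=-\ell\,[z^\ell]\ln(1-g)$, we have
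\begin{equation}\label{eq:derivative}
x_i\frac{\partial F_\ell}{\partial x_i}=\ell\,U_{i,\ell}.
\end{equation}

We estimate these polynomials by the dominant pole method \cite{flajolet}. The point of the next lemma is that at most one pole matters, whatever the phases of the $x_i$ are.

\begin{lem}\label{lem:pole}
There is an absolute constant $\gamma>0$ with the following property. Let $t\ge1$, let $a,b\ge tM$ be integers, and let $|x_1|=\cdots=|x_p|=1$. Then, with absolute implied constants,
\begin{equation}\label{eq:cancel}
|U_{i,b}F_a-F_bU_{i,a}|=O\big(Me^{-\gamma t/2}/p\big)\qquad\mbox{for all }i\in[p].
\end{equation}
Moreover, $F_\ell(\mathbf 1)=1+O(Me^{-\gamma t/2})$ for $\ell\in\{a,b\}$, where $\mathbf 1=(1,\ldots,1)$.
\end{lem}

\begin{proof}
We take $\gamma$ small enough for the estimates below, and let
\[
\Omega=\{z\in\mathbb C\ :\ |z|\le e^{\gamma/M},\ |1-g(z)|\le\gamma\}.
\]
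If $|z|<1$, then $|g(z)|\le|z|^M$. Hence $|z|\ge e^{-2\gamma/M}$ on $\Omega$, and every zero of $1-g$ has modulus at least $1$. For $z\in\Omega$, the numbers $y_i=x_iz^{w_i}$ satisfy $e^{-4\gamma}\le|y_i|\le e^{2\gamma}$ and
\begin{equation}\label{eq:near}
\frac1p\sum_i|y_i-1|^2\le e^{4\gamma}+1-2\operatorname{Re}g(z)\le7\gamma.
\end{equation}

Let $z'=ze^\omega$ also lie in $\Omega$, where $\phi=\operatorname{Im}\omega\in[-\pi,\pi]$. Then $|\operatorname{Re}\omega|\le3\gamma/M$. Applying \eqref{eq:near} to both $y_i$ and $y_ie^{\omega w_i}$ gives $\frac1p\sum_i|e^{\omega w_i}-1|=O(\sqrt\gamma)$, and therefore $\frac1p\sum_i|e^{\ii\phi w_i}-1|=O(\sqrt\gamma)<c_0$. By \eqref{eq:bias}, $|\phi|<1/(8M)$, so $|\omega|\le1/(7M)$. For $0\le\tau\le1$, it follows that $|e^{\tau\omega w_i}-1|\le e^{2/7}-1<1/3$. Using \eqref{eq:near} once more, we get
\[
\operatorname{Re}\,\frac1p\sum_iw_iy_ie^{\tau\omega w_i}\ge\frac{2M}3-O(M\sqrt\gamma)\ge\frac M2.
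\]
The derivative of $g(ze^{\tau\omega})$ in $\tau$ is $\frac\omega p\sum_iw_iy_ie^{\tau\omega w_i}$. Consequently,
\begin{equation}\label{eq:injective}
|g(z')-g(z)|\ge\frac M2|\omega|\qquad\mbox{and}\qquad|zg'(z)|\ge\frac M2.
\end{equation}

Thus $1-g$ has at most one zero $\zeta$ in $|z|\le e^{\gamma/M}$, and this zero is simple. Furthermore, $|1-g|\ge\gamma/8$ on the whole of at least one of the circles $|z|=e^{\gamma/(2M)}$ and $|z|=e^{\gamma/M}$. Otherwise, one point from each circle would contradict \eqref{eq:injective}. Let $S$ be such a circle. For a polynomial $P$ and $\ell\ge tM$, the residue theorem gives
\[
[z^\ell]\frac{P(z)}{1-g(z)}=\frac{P(\zeta)}{\zeta g'(\zeta)}\,\zeta^{-\ell}+O\Big(e^{-\gamma t/2}\max_S|P|\Big).
\]
Here and below, the main term is omitted if $S$ encloses no zero. In particular,
\[
F_\ell=\zeta^{-\ell}+O(Me^{-\gamma t/2}),\qquad U_{i,\ell}=\chi_i\zeta^{-\ell}+O(e^{-\gamma t/2}/p),
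\]
where $|\zeta|\ge1$, and $\chi_i=O(1/p)$ does not depend on $\ell$. The terms $\chi_i\zeta^{-a-b}$ cancel in \eqref{eq:cancel}, which proves that estimate. For $\mathbf x=\mathbf 1$ we have $\zeta=1$, which gives the last claim.
\end{proof}

\begin{lem}\label{lem:template}
For every $\Lambda\ge1$, there is a constant $C_2$ with the following property. If $a,b$ are positive integers with $1/\Lambda\le a/b\le\Lambda$ and $0<\eps\le1/2$, then, for some integer $d\le C_2\ln((a+b)/\eps)$, there is an $(a,b)$-template of degree at most $d$, size at most $2(a+b)^d$, and imbalance at most $\eps$.
\end{lem}

\begin{proof}
Let $\kappa=\lceil2+2\Lambda\rceil$, $t=\lceil C_3\ln((a+b)/\eps)\rceil$, and $d=\kappa t$, where $C_3\ge C_0$ is large in terms of $\Lambda$. If $\min\{a,b\}<t$, the uniform template suffices. Otherwise, let $M=\lfloor\min\{a,b\}/t\rfloor$ and take the lengths from Lemma \ref{lem:lengths}. Then $a,b\ge tM$, $(a+b)/M\le d$, and $p\le t\le a+b$.

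Let $\mathfrak M$ contain each $\mu$ with multiplicity $p^d[\mathbf x^\mu]F_b$, and let $\mathfrak N$ contain each $\nu$ with multiplicity $p^d[\mathbf x^\nu]F_a$. These multiplicities are nonnegative integers, because $F_a$ and $F_b$ have degree at most $d$. For large $C_3$, Lemma \ref{lem:pole} gives $F_a(\mathbf 1),F_b(\mathbf 1)\in[1/2,2]$. We therefore have a template of the required degree and size.

Let $G_i=U_{i,b}F_a-F_bU_{i,a}$. By \eqref{eq:derivative}, the coefficient of $\mathbf x^{\mathbf c}$ in $ab\,G_i$ is
\[
F_a(\mathbf 1)F_b(\mathbf 1)\,\Pr(\mu+\nu=\mathbf c)\,\E[a\mu_i-b\nu_i\mid\mathbf c].
\]
Since $a\mu_i-b\nu_i=(a+b)\mu_i-bc_i$, the imbalance is
\[
\eta=\frac{ab}{(a+b)F_a(\mathbf 1)F_b(\mathbf 1)}\sum_{i=1}^p\|G_i\|_1.
\]
Each $G_i$ has degree at most $d$. With $\lambda=\gamma/(2\kappa)$, its number of monomials is at most
\[
\sum_{\mathbf c\in\mathbb Z_{\ge0}^p}e^{\lambda(d-c_1-\cdots-c_p)}=e^{\gamma t/2}(1-e^{-\lambda})^{-p}.
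\]
By Parseval's identity, the $\ell_2$-norm of the coefficients of $G_i$ is at most the maximum of $|G_i|$ on $|x_1|=\cdots=|x_p|=1$. The Cauchy--Schwarz inequality and \eqref{eq:cancel} now give
\[
\eta=O\Big((a+b)M\,(1-e^{-\lambda})^{-p/2}\,e^{-\gamma t/4}\Big)\le(a+b)^{C_4}e^{-\gamma t/4}.
\]
Here $C_4$ depends only on $\Lambda$, because $p\le C_0\ln(a+b)$. For large $C_3$, the right side is at most $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construction}]
Let
\[
u=\Big\lceil\frac\eps8\min\{r-1,s\}\Big\rceil,\qquad a=\Big\lfloor\frac{r-1}u\Big\rfloor,\qquad b=\Big\lceil\frac su\Big\rceil.
\]
Rounding to a multiple of $u$ changes an integer by at most $u-1$. Hence
\[
(1-\eps/8)(r-1)\le au\le r-1\qquad\mbox{and}\qquad s\le bu\le(1+\eps/8)s.
\]
It follows that $\frac b{a+b}\le\frac s{r+s-1}+\frac\eps2$, that $\frac1{2\Lambda}\le\frac ab\le\Lambda$, and that $a+b\le\min\{24\Lambda/\eps,\,2K\}$. Lemma \ref{lem:template} supplies a template of imbalance at most $\eps/2$, degree at most $d=O_\Lambda(\ln(1/\eps))$, and size at most $2(2K)^d$. Lemma \ref{lem:scheme} then gives a balanced scheme with $N,Q\le2(2K)^dK^{d+1}\le K^{3d+2}$ and $L\le\frac s{r+s-1}+\eps+\frac{2ds}K$.
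\end{proof}

\section*{Appendix B}
\centerline{Proof of Theorem \ref{thm:converse}}
\medskip

We first show that, in a near-optimal scheme, a small sample from $\mathcal A_q\cup\mathcal D_n$ hardly reveals which of its nodes store the file. We then encode the two designs by entire functions and count their zeros.

Let $R=r+s$, and choose $q\in[Q]$ and $n\in[N]$ independently and uniformly. A \emph{draw} is a uniform node of $\mathcal A_q$ with probability $s/R$, and a uniform node of $\mathcal D_n$ with probability $r/R$. Make $j$ draws, independently given $(q,n)$. Let $P_j^A$ and $P_j^D$ be the laws of the resulting point of $\mathcal K^j$, conditioned on the first draw being made from $\mathcal A_q$ and from $\mathcal D_n$, respectively.

\begin{lem}\label{lem:sample}
Consider a balanced scheme in which $X$ is any function of the IVs, and let $\xi=rs/(KR)$. There is a number $\eps_0$ with $0\le\eps_0\le\min\{1,\,L-s/R+\xi\}$ such that
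\[
\frac{rs}{R^2}\,\big\|P_j^A-P_j^D\big\|_1\le4j\,\psi(\eps_0)+4(j+1)\xi\qquad\mbox{for all }j\ge1.
\]
In particular, \eqref{eq:basic} holds.
\end{lem}

A \emph{polymatroid} is a monotone submodular set function $f$ with $f(\emptyset)=0$. We write $f(Y\mid J)=f(Y\cup J)-f(J)$, which is again a polymatroid in $Y$. We use Shearer's inequality \cite{shearer,madiman} in the following form. If a random subset $G$ of $Y$ contains each element of $Y$ with probability at least $x$, then $\E f(G)\ge xf(Y)$. Step 1 below is the familiar argument of revealing the nodes one at a time, as in \cite{li} and in the acyclic bound for index coding \cite{baryossef}.

\begin{proof}
Let $E=[Q]\times[N]$. For $Y\subseteq E$, let $v_Y$ be the corresponding IVs, and put
\[
m(Y)=\frac{|Y|}{QN},\qquad h(Y)=\frac{H(v_Y\mid X)}{QNT}.
\]
Then $h$ is a polymatroid, $h\le m$, and $h(E)\ge1-L$. For a node $k$, let
\[
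C_k=\{(q,n):k\in\mathcal D_n\},\qquad E_k=\{(q,n):k\in\mathcal A_q\cup\mathcal D_n\}.
\]
Decodability gives $h(E_k\mid C_k)=0$. For each $(q,n)$, we add $|\mathcal A_q\cap\mathcal D_n|$ dummy nodes $k$ with $E_k=C_k=\{(q,n)\}$. Now every element of $E$ lies in exactly $R$ of the sets $E_k$, and we call these $R$ indices $k$ its nodes. Since the scheme is balanced, the average fraction of dummy nodes among them is $\xi$.

\textbf{Step 1: One random order.} Give all nodes independent exponential arrival times of rate $1/R$, and denote this random choice by $\pi$. Let $J_k$ be the union of the sets $E_{k'}$ over the nodes $k'$ that arrive before $k$. The sets $B_k=E_k\setminus J_k$ partition $E$ according to the first node of each element. Let $G_\tau$ be the union of the sets $E_k$ over the nodes that have arrived by time $\tau$, and let $I^\pi=\bigcup_k(B_k\cap C_k)$. Decodability implies
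\begin{equation}\label{eq:step}
h(B_k\mid J_k)=h(B_k\cap C_k\mid J_k)\le m(B_k\cap C_k).
\end{equation}
Summing over the nodes that have arrived gives $h(G_\tau)\le m(G_\tau\cap I^\pi)$.

The first node of an element is uniform among its $R$ nodes. It is independent of the first arrival time, which is exponential of rate $1$. With $p_0=\E\,m(I^\pi)=r/R+\xi$, we obtain
\begin{equation}\label{eq:prefix}
\E\,h(G_\tau)\le p_0(1-e^{-\tau})\qquad\mbox{and}\qquad h(E)\le p_0.
\end{equation}
Put $\eps_0=p_0-h(E)$. This number lies in the stated range.

\textbf{Step 2: Splitting a polymatroid along an order.} For a polymatroid $f$ on $E$, define the polymatroid
\[
f^\pi(Y)=\sum_kf(Y\cap B_k\mid J_k).
\]
The chain rule and submodularity give $f^\pi\le f$ and $f^\pi(E)=f(E)$. Say that $f$ \emph{splits} over a partition of $E$ if, for all $Y$, the value $f(Y)$ is the sum of $f(Y\cap B)$ over the parts $B$. By its definition, $f^\pi$ splits over $(B_k)$, and also over every partition over which $f$ splits. By \eqref{eq:step},
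\begin{equation}\label{eq:information}
h^\pi(I^\pi)=h(E),\qquad\mbox{and hence}\qquad h(I^\pi)=h(E).
\end{equation}

We claim that, if $f\le h$ and $f(E)=h(E)$, then every fixed $Y\subseteq E$ satisfies
\begin{equation}\label{eq:loss}
\E f^\pi(Y)\ge f(Y)-\psi(\eps_0).
\end{equation}
A node that has not yet arrived does so at rate $1/R$, and $f(Y\cap E_k\mid G_\tau)=0$ once $k$ has arrived. Therefore
\[
\E f^\pi(Y)=\int_0^\infty\frac1R\sum_k\E f(Y\cap E_k\mid G_\tau)\,d\tau\ge\int_0^\infty\E f(Y\mid G_\tau)\,d\tau.
\]
The inequality is Shearer's, since the sets $Y\cap E_k$ cover $Y$ exactly $R$ times. By \eqref{eq:prefix} and $f\le h$,
\[
\E f(E\mid G_\tau)\ge h(E)-p_0(1-e^{-\tau})\ge e^{-\tau}f(E)-\eps_0.
\]
Shearer's inequality for $f(\,\cdot\mid Y)$ gives $\E f(E\mid Y\cup G_\tau)\le e^{-\tau}f(E\mid Y)$. Subtracting, we get $\E f(Y\mid G_\tau)\ge e^{-\tau}f(Y)-\eps_0$. We use this bound for $\tau\le\ln(1/\eps_0)$, or for all $\tau$ if $\eps_0=0$, and nonnegativity for the remaining $\tau$. Since $f(Y)\le1$, integration gives \eqref{eq:loss}.

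\textbf{Step 3: Several orders.} Take independent copies $\pi_0,\pi_1,\ldots,\pi_j$ of $\pi$, and write $I_i=I^{\pi_i}$. Let $h_0=h$ and $h_l=(h_{l-1})^{\pi_l}$ for $l\in[j]$. Each $h_l$ satisfies $h_l\le h$ and $h_l(E)=h(E)$, so \eqref{eq:loss} applies at every stage with the same $\eps_0$. The pair $(h_{l-1},I_0)$ is independent of $\pi_l$ for $l\ge1$, and the pair $(h_{l-1},I_1)$ is independent of $\pi_l$ for $l\ge2$. By \eqref{eq:information}, $h_0(I_0)=h_1(I_1)=h(E)$. Hence
\[
\E\,h_j(I_i)\ge h(E)-(j-i)\psi(\eps_0)\qquad\mbox{for }i=0,1.
\]

For a tuple of nodes $\mathbf k=(k_1,\ldots,k_j)$, let $B_{\mathbf k}$ be the set of elements whose first node under $\pi_l$ is $k_l$ for every $l\in[j]$. By Step 2, $h_j$ splits over these sets. Both $h_j(B_{\mathbf k})$ and $m(B_{\mathbf k}\cap I_i)$ are at least $h_j(B_{\mathbf k}\cap I_i)$. Thus, for $i=0,1$,
\[
\E\sum_{\mathbf k}\big|h_j(B_{\mathbf k})-m(B_{\mathbf k}\cap I_i)\big|\le h(E)+p_0-2\,\E\,h_j(I_i)\le\eps_0+2(j-i)\psi(\eps_0).
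\]
Adding the two inequalities and using $\eps_0\le\psi(\eps_0)$, we obtain
\begin{equation}\label{eq:twomeasures}
\sum_{\mathbf k}\big|\E\,m(B_{\mathbf k}\cap I_1)-\E\,m(B_{\mathbf k}\cap I_0)\big|\le4j\,\psi(\eps_0).
\end{equation}

Finally, choose $(q,n)$ uniformly. Its first nodes under $\pi_0,\ldots,\pi_j$ have the law of $j+1$ draws, numbered from $0$, except that a draw from $\mathcal A_q$ that lands in $\mathcal D_n$ is replaced by a dummy node. A replacement occurs with probability at most $(j+1)\xi$. If none occurs, then $(q,n)\in I_i$ exactly when draw $i$ is made from $\mathcal D_n$. The two measures in \eqref{eq:twomeasures} are therefore within $\ell_1$-distance $2(j+1)\xi$ of
\[
\frac rRP_j^D\qquad\mbox{and}\qquad\frac rR\Big(\frac sRP_j^A+\frac rRP_j^D\Big),
\]
respectively. The difference of these is $\frac{rs}{R^2}(P_j^D-P_j^A)$, and the lemma follows.
\end{proof}

We also need a classical minimum modulus theorem.

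\begin{lem}[{\cite[Ch.~I, Thm.~11]{levin}}]\label{lem:levin}
Let $f$ be holomorphic on $|z|\le2e\varrho$ with $f(0)=1$, and let $0<\lambda\le3e/2$. On $|z|\le\varrho$, outside a family of discs whose radii sum to at most $4\lambda\varrho$,
\[
\ln|f(z)|\ge-\Big(2+\ln\frac{3e}{2\lambda}\Big)\ln\max_{|z'|=2e\varrho}|f(z')|.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
By passing to a subsequence, we may assume that $\limsup L\le\theta+\eps$. Since $s/R\to\theta$ and $\xi\le r/K\to0$, Lemma \ref{lem:sample} gives
\begin{equation}\label{eq:limit}
\theta(1-\theta)\limsup_{K\to\infty}\big\|P_j^A-P_j^D\big\|_1\le4j\,\psi(\eps)\qquad\mbox{for every fixed }j.
\end{equation}

Let $A_j$ be the law of $j$ independent uniform nodes of one random block $\mathcal A_q$. Define $D_j$ in the same way from $\mathcal D_n$. For a sequence $P$ of probability distributions on $\mathcal K^j$, put
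\[
\sigma(P)=\lim_{B\to\infty}\ \lim_{K\to\infty}\ \sum_{\mathbf k\in\mathcal K^j}\min\{P(\mathbf k),BK^{-j}\}\ \in[0,1].
\]
This is the limiting mass of the part of $P$ with bounded density. We pass to a diagonal subsequence along which the inner limit exists for all positive integers $B$ and for all the sequences $A_i$, $D_i$, $A_i\otimes D_l$, $P_j^A$, and $P_j^D$. The outer limit exists by monotonicity. If $x=K^jP$ is the density of $P$, then the inner sum is the uniform mean of $\min\{x,B\}$. We use three properties of $\sigma$.
\begin{itemize}
\item We have $|\sigma(P)-\sigma(P')|\le\limsup\|P-P'\|_1$.
\item For a finite mixture whose weights $c_i$ have positive limits, $\sigma$ is the corresponding mixture of the values of $\sigma$. This follows from $\sum c_i\min\{x_i,B\}\le\min\{\sum c_ix_i,B\}\le\sum c_i\min\{x_i,B/c_i\}$.
\item We have $\sigma(P\otimes P')=\sigma(P)\sigma(P')$. For densities $x$ and $y$, one direction follows from $\min\{x,B\}\min\{y,B\}\le\min\{xy,B^2\}$. For the other, $\min\{xy,B\}\le\min\{x,B'\}\min\{y,B'\}$ unless $\max\{x,y\}>B'$. By Markov's inequality, the exceptional set contributes at most $2B/B'$ to the mean. Let $K$, $B'$, and $B$ tend to infinity in this order.
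\end{itemize}

With the convention $\sigma(A_0)=\sigma(D_0)=1$, define the entire functions
\[
\Phi_A(z)=\sum_{j\ge0}\sigma(A_j)\frac{(\theta z)^j}{j!},\qquad\Phi_D(z)=\sum_{j\ge0}\sigma(D_j)\frac{((1-\theta)z)^j}{j!}.
\]
Both equal $1$ at the origin, and $|\Phi_A(z)\Phi_D(z)|\le e^{|z|}$. Since the scheme is balanced, $A_1$ and $D_1$ are uniform. Hence $\Phi_A'(0)=\theta$ and $\Phi_D'(0)=1-\theta$.

Because $q$ and $n$ are independent, $P_j^A$ is a mixture of products $A_{i+1}\otimes D_{j-1-i}$ with permuted coordinates. Therefore
\[
\sigma(P_j^A)=\sum_{i=0}^{j-1}\binom{j-1}i\theta^i(1-\theta)^{j-1-i}\sigma(A_{i+1})\sigma(D_{j-1-i}).
\]
This identity and its analogue for $P_j^D$ say that
\[
\Phi_A'\Phi_D=\theta\sum_{j\ge1}\sigma(P_j^A)\frac{z^{j-1}}{(j-1)!},\qquad
\Phi_A\Phi_D'=(1-\theta)\sum_{j\ge1}\sigma(P_j^D)\frac{z^{j-1}}{(j-1)!}.
\]
By \eqref{eq:limit}, every $z\in\mathbb C$ satisfies
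\begin{equation}\label{eq:wronskian}
\big|(1-\theta)\Phi_A'(z)\Phi_D(z)-\theta\,\Phi_A(z)\Phi_D'(z)\big|\le4\psi(\eps)(1+|z|)e^{|z|}.
\end{equation}

Suppose now that $Q=o((K/r)^{t+1})$. For $j>t$, the support of $A_j$ has at most $Qs^j=o(K^j)$ points, so $\sigma(A_j)=0$. Thus $\Phi_A$ is a nonconstant polynomial of degree at most $t$. The reciprocals of its zeros sum to $-\theta$, so it has a zero of modulus at most
\[
\varrho_0=t/\theta=(1+\rho)t.
\]

Apply Lemma \ref{lem:levin} to $\Phi_A\Phi_D$ with $\varrho=2\varrho_0$ and $\lambda=1/32$. The diameters of the exceptional discs sum to at most $\varrho_0/2$. Hence some circle $S$ about the origin, with radius strictly between $\varrho_0$ and $2\varrho_0$, avoids them. Since $4e(2+\ln(48e))<75$, we have $|\Phi_A\Phi_D|\ge e^{-75\varrho_0}$ on $S$.

Let $b$ and $a$ be the numbers of zeros of $\Phi_A$ and $\Phi_D$ inside $S$, counted with multiplicity. Then $1\le b\le t$. The argument principle and \eqref{eq:wronskian} give
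\[
\theta\,|b\rho-a|=|(1-\theta)b-\theta a|
=\Big|\frac1{2\pi\ii}\oint_S\Big((1-\theta)\frac{\Phi_A'}{\Phi_A}-\theta\frac{\Phi_D'}{\Phi_D}\Big)dz\Big|
\le8\varrho_0(1+2\varrho_0)e^{77\varrho_0}\psi(\eps).
\]
Since $\varrho_0\ge1/\theta>1$, we conclude that
\[
\Delta_\rho(t)\le|b\rho-a|\le24\varrho_0^3e^{77\varrho_0}\psi(\eps)\le e^{81\varrho_0}\psi(\eps).
\]
This is the first claim. If $N=o((K/r)^{t+1})$, then $\Phi_D$ is a polynomial of degree at most $t$. Exchanging $(\Phi_A,\theta,\rho)$ with $(\Phi_D,1-\theta,1/\rho)$ leaves \eqref{eq:wronskian} unchanged, and the same argument proves the second claim.
\end{proof}

\end{document}
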